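# Von Neumann-Algebra-Valued Integral Probability Metrics Come from Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral probability metric (IPM) compares two measures through the largest difference of their integrals over a class of test functions. For real-valued measures, the kernel maximum mean discrepancy (MMD) is one IPM among many. Hashimoto et al. defined IPMs with values in a von Neumann algebra and showed that the unit ball of a reproducing kernel Hilbert module (RKHM) yields one. We prove that there are no others: if the algebra has no abelian summand, every such IPM is the MMD of a unique operator-valued kernel. No convexity, symmetry, or module structure is assumed for the test class. If the algebra has no finite type I summand, an IPM defined only on positive operator-valued measures with finitely many outcomes is already an MMD on them. We also prove a Gleason-type version that includes qubits. Finally, we determine how far a classical IPM is from having an operator-valued extension. For the total variation, Kantorovich, and Dudley metrics, the optimal loss over $m\times m$ matrices is exactly $\sqrt m$. Over an infinite-dimensional factor, the optimal loss for any IPM equals its distortion from the nearest kernel MMD.

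## 1 Introduction

Integral probability metrics (IPMs) are a standard means of comparing distributions [12, 16]. Bounded test functions give the total variation metric, and Lipschitz functions give the Kantorovich (Wasserstein-1) metric. The unit ball of a reproducing kernel Hilbert space (RKHS) gives the maximum mean discrepancy (MMD), which is the distance between kernel mean embeddings (KMEs) [4]. Choosing among them is a modeling decision.

Hashimoto, Ishikawa, Ikeda, Komura, and Kawahara [5] extended this framework to measures with values in a von Neumann algebra $\mathcal A$; see also [6]. Their examples include the positive operator-valued measures (POVMs) that describe quantum measurements. To avoid reducing a comparison to one number, they defined, for an arbitrary class $\mathcal U$ of $\mathcal A$-valued functions,
$$
\gamma_{\mathcal A}(\mu,\nu,\mathcal U)=\sup_{u\in\mathcal U}\Big|\int u\,d\mu-\int u\,d\nu\Big|\in\mathcal A, \tag{1}
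$$
where the supremum refers to the operator order. They evaluated (1) for the unit ball of a reproducing kernel Hilbert module (RKHM) and obtained $|\Phi(\mu)-\Phi(\nu)|$, where $\Phi$ is the KME [5, Proposition 6.1].

However, bounded sets of operators need not have suprema, and the theory in [5] does not say which other classes can be used. Is there an operator-valued Kantorovich metric? Are RKHMs one option among many, as RKHSs are?

In this paper, we show that noncommutativity leaves kernels as the only option.

- If $\mathcal A$ has no abelian summand and (1) exists for all measures, then it is the MMD of a unique kernel (Theorem 3.1). For matrices, we classify all admissible test classes (Theorem 3.3).
- If $\mathcal A$ has no finite type I summand, existence on POVMs alone forces a kernel (Theorem 4.1). For matrices, the same holds when input states are included (Theorem 4.2).
- A classical IPM has an extension of the form (1) to a noncommutative algebra if and only if it is a kernel MMD. We give sharp bounds for approximate extensions (Theorem 5.1 and Corollary 5.2).

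The closest earlier result is due to Phillips and Weaver [14]. They proved that, in the absence of commutative ideals, an $\mathcal A$-valued norm $\rho$ on a module comes from an inner product if it satisfies the axiom $\rho(va)^2=a^*\rho(v)^2a$. We use their argument for one step of Theorem 3.1. Their axiom is not built into (1), because $|y|\le c$ does not imply $|y|^2\le c^2$, and our first task is to derive it from the existence of suprema. Differences of POVMs are not closed under right multiplication, so Section 4 requires different arguments. In the opposite direction, Frank [2] recovered the inner product of a given Hilbert module as a supremum over functionals. Mayer and Yun [11] recently constructed a real-valued kernel discrepancy between POVMs. Our results concern operator-valued discrepancies and place no restriction on real-valued ones.

Section 2 fixes the setting. Section 3 treats general measures, Section 4 treats POVMs, and Section 5 gives applications. Section 6 concludes. Appendix A lists the standard facts we use, and Appendices B–E contain the proofs.

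## 2 Background

We recall the operator order in Subsection 2.1, measures and test classes in Subsection 2.2, and KMEs in Subsection 2.3.

### 2.1 Von Neumann algebra and order

Let $\mathcal A\subseteq B(H)$ be a von Neumann algebra, let $\mathcal A_+$ be its positive cone, and put $|a|=(a^*a)^{1/2}$. The *supremum* of a bounded subset of $\mathcal A_+$ is its least upper bound in $\mathcal A$, if there is one. By Kadison's anti-lattice theorem [9], two self-adjoint operators have a supremum in $B(H)$ only if they are comparable.

For $\lambda\ge1$, we call an upper bound $c$ a *$\lambda$-supremum* if $c\le\lambda d$ for every upper bound $d$.

A *summand* of $\mathcal A$ is $z\mathcal A$ for a nonzero central projection $z$. For $m\ge2$, the algebra $\mathbb C^{m\times m}$ has no abelian summand. Algebras of type II or III, and $B(H)$ with $\dim H=\infty$, have no finite type I summand.

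### 2.2 $\mathcal A$-valued measure and test class

Let $\mathcal X$ be a locally compact Hausdorff space. We denote by $\mathcal D=\mathcal D(\mathcal X,\mathcal A)$ the right $\mathcal A$-module of regular $\mathcal A$-valued Borel measures of finite variation. A function is *totally measurable* if it is a uniform limit of step functions.

A *test class* is a nonempty, uniformly bounded set $\mathcal U$ of functions $u:\mathcal X\to\mathcal A$ such that $x\mapsto u(x)^*\eta$ is totally measurable for each $\eta\in H$. Bounded subsets of $C_0(\mathcal X,\mathcal A)$ are examples. The integral $u[\mu]=\int u\,d\mu$ is defined by
$$u[\mu]^*\eta=\int d\mu^*(x)\,u(x)^*\eta .$$
It commutes with the commutant $\mathcal A'$, so it lies in $\mathcal A$, and $u[\mu a]=u[\mu]a$. We abbreviate
$$\gamma(\mu)=\gamma_{\mathcal A}(\mu,0,\mathcal U),\qquad N(\mu)=\sup_{u\in\mathcal U}\|u[\mu]\|.$$

### 2.3 RKHM and kernel mean embedding

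An $\mathcal A$-valued positive definite kernel $k$ determines an RKHS $\mathcal H_k$ of $H$-valued functions. Define $\phi(x):H\to\mathcal H_k$ by $\phi(x)\xi=k(\cdot,x)\xi$. The RKHM $\mathcal M_k$ is the norm closure of the finite sums $\sum_i\phi(x_i)a_i$. Its inner product is $v^*v'$, and $v$ is identified with the function $x\mapsto\phi(x)^*v$.

We call $k$ *measurable* if it is bounded and every $f\in\mathcal H_k$ is totally measurable. The $c_0$-kernels of [5] are measurable. The KME $\Phi(\mu):H\to\mathcal H_k$ is defined by $\Phi(\mu)^*f=\int d\mu^*(x)f(x)$. Then
$$\Phi(\mu)^*\Phi(\nu)=\iint d\mu^*(x)\,k(x,y)\,d\nu(y)\in\mathcal A,$$
with integrals in the weak operator sense. For finitely supported measures, measurability is not needed.

Every measurable kernel gives an IPM, by the argument of [5, Proposition 6.1]. Let $\mathcal U_k$ consist of the functions $u(x)=\Phi(\nu)^*\phi(x)$ with $\|\Phi(\nu)\|\le1$. Then $|u[\mu]|=|\Phi(\nu)^*\Phi(\mu)|\le|\Phi(\mu)|$. This bound is approached in norm by $\nu=\mu(|\Phi(\mu)|+\epsilon)^{-1}$ as $\epsilon\to0$. Thus
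$$\gamma_{\mathcal A}(\mu,\nu,\mathcal U_k)=|\Phi(\mu)-\Phi(\nu)|.\tag{2}$$

## 3 Rigidity of $\mathcal A$-valued IPMs

Our first result is the converse of (2).

**Theorem 3.1 (Rigidity).** *Assume that $\mathcal A$ has no abelian summand. Let $\mathcal U$ be a test class for which the supremum (1) exists for all $\mu,\nu\in\mathcal D$. Then there is a unique measurable kernel $k$ such that*
$$\gamma_{\mathcal A}(\mu,\nu,\mathcal U)=|\Phi(\mu)-\Phi(\nu)|\qquad(\mu,\nu\in\mathcal D).$$
*It is the least kernel for which $k(x,y)-u(x)^*u(y)$ is positive definite for every $u\in\mathcal U$.*

The assumption on $\mathcal A$ cannot be weakened.

**Example 3.2.** Let $z\mathcal A$ be an abelian summand, let $x\ne y$, and let $\mathcal U=\{z\chi_{\{x\}},z\chi_{\{y\}}\}$. Then $\gamma(\mu)=\max(|z\mu(\{x\})|,|z\mu(\{y\})|)$ always exists. Its square violates the parallelogram law at $\delta_x,\delta_y$.

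For matrices, we can also identify the test classes.

**Theorem 3.3 (Admissible test classes).** *Let $\mathcal A=\mathbb C^{m\times m}$ with $m\ge2$. The supremum (1) exists for all $\mu,\nu\in\mathcal D$ if and only if there is a measurable kernel $k$ with the following property: the functions $u(\cdot)^*w$, with $u\in\mathcal U$ and $w$ unitary, lie in $\mathcal M_k$, and their closed convex hull is its unit ball.*

The algebraic part of the proof applies to any module. It gives a converse to the recovery formula in [2].

**Corollary 3.4.** *Assume that $\mathcal A$ has no abelian summand, and let $V$ be a Banach right $\mathcal A$-module. Its norm comes from an $\mathcal A$-valued inner product if and only if, for each $v\in V$, the set*
$$\{|f(v)|: f:V\to\mathcal A\text{ is an $\mathcal A$-linear contraction}\}$$
*has a supremum of norm $\|v\|$.*

The main tool is an iteration (Proposition B.2). Given an upper bound $P$ of the operators $|u[\mu]|^2$, we replace it by the supremum over $u$ of the geometric means of $P$ and $|u[\mu]|^2$, in the sense of [15]. This supremum is supplied by the hypothesis at the measure $\mu P^{-1/2}$. Each step halves the excess of the bound, and the limit is the squared MMD.

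## 4 Positive operator-valued measures

A classical IPM is usually applied only to probability measures, whose operator analogues are POVMs. One might hope to escape Theorem 3.1 by requiring (1) only for POVMs. Let $\mathcal P$ be the set of POVMs with finitely many outcomes, that is, the finite sums $\sum_i\delta_{x_i}a_i$ with $a_i\in\mathcal A_+$ and $\sum_ia_i=1$.

### 4.1 Infinite-dimensional systems

**Theorem 4.1 (Rigidity on POVMs).** *Assume that $\mathcal A$ has no finite type I summand. If $\gamma_{\mathcal A}(\mu,\nu,\mathcal U)$ exists for all $\mu,\nu\in\mathcal P$, then there is a bounded positive definite kernel $k$ such that*
$$\gamma_{\mathcal A}(\mu,\nu,\mathcal U)=|\Phi(\mu)-\Phi(\nu)|\qquad(\mu,\nu\in\mathcal P).$$

### 4.2 Systems of arbitrary dimension

In [5, Subsection 5.2], a POVM $\mu$ applied to a state $\rho$ is encoded by the measure $\mu\rho$. For these measures, rigidity holds from dimension two onward.

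**Theorem 4.2 (Gleason-type rigidity).** *Assume that $\mathcal A$ has no abelian summand.*

1. *If $\sup_{u\in\mathcal U}|u[\mu-\nu]|^2$ exists for all $\mu,\nu\in\mathcal P$, then there is a bounded positive definite kernel $k$ such that it always equals $|\Phi(\mu)-\Phi(\nu)|^2$.*
2. *If $\gamma_{\mathcal A}(\mu\rho,\nu\rho,\mathcal U)$ exists for all $\mu,\nu\in\mathcal P$ and $\rho\in\mathcal A_+$, then part 1 applies, and $\gamma_{\mathcal A}(\mu\rho,\nu\rho,\mathcal U)=|\Phi(\mu\rho)-\Phi(\nu\rho)|$.*

For matrices, the hypothesis of part 1 says that the worst squared discrepancy in a pure state $\xi$, namely $\sup_u\|u[\mu-\nu]\xi\|^2$, is the expectation of an observable. As in Gleason's theorem [3], compatible data on many subspaces are then represented by one positive form. Unlike Gleason's theorem, the result includes qubits.

For matrices under the hypothesis of Theorem 4.1 alone, we prove only the following weaker conclusion. It suffices for Section 5.

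**Proposition 4.3.** *Let $\mathcal A=\mathbb C^{m\times m}$ with $m\ge2$, and assume that $\gamma_{\mathcal A}(\mu,\nu,\mathcal U)$ exists for all $\mu,\nu\in\mathcal P$. For each $\xi\in\mathbb C^m$, the map $t\mapsto\|\gamma(t1)\xi\|$ is a Hilbertian seminorm on the finitely supported real measures of mass zero.*

## 5 Applications

We study extensions of classical IPMs in Subsection 5.1 and mention estimation in Subsection 5.2.

### 5.1 Operator-valued extensions of classical IPMs

Let $\mathcal F$ be a nonempty, uniformly bounded class of real Borel functions, and put $\|t\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,dt|$. A test class $\mathcal U$ *extends* $\mathcal F$ if
$$\gamma_{\mathcal A}(\mathbb P1,\mathbb Q1,\mathcal U)=\|\mathbb P-\mathbb Q\|_{\mathcal F}\,1$$
for all regular probability measures $\mathbb P,\mathbb Q$.

Let $\Lambda_{\mathcal A}(\mathcal F)$ be the infimum of those $\lambda$ for which some extension $\mathcal U$ has the following property: $\{|u[\mu]|:u\in\mathcal U\}$ has a $\lambda$-supremum for every $\mu\in\mathcal D$. This is the loss that cannot be avoided in any operator-valued version of the IPM.

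Let $\kappa_m(\mathcal F)$ be the least $C\ge1$ such that each space of real mass-zero measures of dimension at most $m$ carries a Hilbertian seminorm between $\|\cdot\|_{\mathcal F}$ and $C\|\cdot\|_{\mathcal F}$. Put $\kappa(\mathcal F)=\sup_m\kappa_m(\mathcal F)$. We show in Appendix E that $\kappa(\mathcal F)$ is also the least $C\geq 1$ for which some scalar kernel satisfies
$$\|\mathbb P-\mathbb Q\|_{\mathcal F}\le\operatorname{MMD}(\mathbb P,\mathbb Q)\le C\|\mathbb P-\mathbb Q\|_{\mathcal F}.$$

**Theorem 5.1.** *For every $\mathcal F$, the following hold.*

1. *If $\mathcal A$ contains a copy of $\mathbb C^{m\times m}$, not necessarily unital, then $\kappa_m(\mathcal F)\le\Lambda_{\mathcal A}(\mathcal F)\le\kappa(\mathcal F)$. In particular, $\Lambda_{\mathcal A}(\mathcal F)=\kappa(\mathcal F)$ for every infinite-dimensional factor.*
2. *$\Lambda_{\mathbb C^{m\times m}}(\mathcal F)\le\sqrt m$.*

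**Corollary 5.2.**

1. *Let $\mathcal A$ be noncommutative. Then $\mathcal F$ has an extension for which (1) always exists if and only if its IPM is a kernel MMD.*
2. *For the total variation, Kantorovich, and Dudley metrics on $[0,1]^d$,*
$$\Lambda_{\mathbb C^{m\times m}}(\mathcal F)=\sqrt m,$$
*and $\Lambda_{\mathcal A}(\mathcal F)=\infty$ for every infinite-dimensional factor.*
3. *For these three metrics and $m\ge2$, no $\mathbb C^{m\times m}$-valued extension has a supremum (1) even for all pairs in $\mathcal P$.*

### 5.2 Other applications

By Theorem 3.1, every matrix-valued IPM with $m\ge2$ that exists on all of $\mathcal D$ can be computed on samples from a Gram matrix. It also converges at the parametric rate in every data dimension.

Indeed, let $\mathcal X\subseteq\mathbb R^d$, and let the test functions be continuous and bounded by $M$. Then $k(x,x)=\gamma(\delta_x)^2\le M^2$. By the proof of Lemma C.2, $\mathcal H_k$ consists of continuous functions, so it is separable. For the empirical measure $\mathbb P_n$, the variance formula for the independent vectors $\phi(x_i)\xi$ gives
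$$\mathbb E\,\gamma_{\mathcal A}(\mathbb P_n1,\mathbb P1,\mathcal U)^2\le\frac{M^2}{n}\,1.$$

## 6 Conclusions

We proved that, over a von Neumann algebra without abelian summands, operator-valued IPMs are exactly the MMDs of operator-valued kernels. The use of RKHMs in [5] is therefore forced by the definition (1). The rigidity persists on quantum measurements, and for the standard classical metrics the obstruction over $m\times m$ matrices has size exactly $\sqrt m$. We leave open whether Theorem 4.1 holds verbatim for matrix algebras.

# Appendix

## A Notations and standard facts

Inner products are linear in the second variable. We write $\xi\eta^*$ for the operator $\zeta\mapsto\langle\eta,\zeta\rangle\xi$, and $p^\perp=1-p$. Besides the Kaplansky density theorem and the Kadison transitivity theorem [10], we use the following facts.

**(A1)** The square root is operator monotone, and $\|x^{1/2}-y^{1/2}\|\le\|x-y\|^{1/2}$ for $x,y\ge0$. For an isometry $I$, we have $I^*|y|I\le|yI|$.

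**(A2)** A matrix $[m_{ij}]$ over $\mathcal A$ is positive if and only if $\sum_{i,j} a_i^*m_{ij}a_j\ge0$ for all $a_i\in\mathcal A$ [13].

**(A3)** If $\mathcal A$ has no abelian summand, the type decomposition and halving [10] give projections with $p_1+p_2+p_3=1$ and $p_3\precsim p_1\sim p_2$. Hence there are $w_{ij}\in\mathcal A$ with $w_{ij}^*w_{ij}=p_j$ and $p_iw_{ij}=0$. In particular, every irreducible representation has dimension at least two. If $\mathcal A$ has no finite type I summand, it contains unital matrix algebras of arbitrarily large size, so every irreducible representation is infinite dimensional.

**(A4)** A linear map $L$ on $\mathbb C^{m\times m}$ with $L(a^2)=aL(a)+L(a)a$ is a derivation [7], and hence is inner.

## B Least majorants

Let $\mathcal A$ be included unitally in a $C^*$-algebra $\mathcal B\subseteq B(\mathcal L)$. A *majorant* of $y\in\mathcal B_+$ is an element $d\in\mathcal A$ with $y\le d$. A majorant $c$ is *$\lambda$-least* if $c\le\lambda d$ for every majorant $d$.

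Our main example is $\mathcal B=\ell^\infty(\mathcal U,\mathcal A)$, with $\mathcal A$ embedded as the constants. Put $\mathbf u[\mu]=(u[\mu])_{u\in\mathcal U}\in\mathcal B$. Then $\gamma(\mu)$ is the least majorant of $|\mathbf u[\mu]|$, and $N(\mu)=\|\mathbf u[\mu]\|$.

If $\|y-y'\|\le\epsilon$, the least majorants of $y$ and $y'$, when they exist, differ by at most $\epsilon$ in norm. Thus $\gamma$ is continuous with respect to $N$, by (A1).

**Lemma B.1.** *Let $y\in\mathcal B_+$.*

1. *If $d\in\mathcal A_+$ and $\|b^*yb\|\le\|b^*db\|$ for all $b\in\mathcal A$, then $y\le d$.*
2. *A majorant $c$ of $y$ is $\lambda$-least if and only if $\|b^*cb\|\le\lambda\|b^*yb\|$ for all $b\in\mathcal A$.*

*Proof.* For part 1, the choice $b=(d+\epsilon)^{-1/2}$ gives $y\le d+\epsilon$.

For part 2, let $c$ be $\lambda$-least. If $b$ is invertible, then $\|b^*yb\|(bb^*)^{-1}$ is a majorant, which gives the inequality. Both sides of the inequality depend only on $bb^*$, and they do so continuously. Hence it holds for every $b$. Conversely, the inequality gives $\|b^*cb\|\le\|b^*(\lambda d)b\|$ for every majorant $d$, and part 1 applies. ∎

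**Proposition B.2.** *Let $y\in\mathcal B$, and assume that $|ya|$ has a $\lambda$-least majorant for every $a\in\mathcal A_+$.*

1. *There is $R\in\mathcal A_+$ such that $y^*y\le R^2$ and*
$$\|yb\|\le\|Rb\|\le\lambda\|yb\|\qquad(b\in\mathcal A).$$
2. *If $\lambda=1$, then $|Ra|$ is the least majorant of $|ya|$ for every $a\in\mathcal A$.*

*Proof of part 1.* We construct invertible majorants $P_j$ of $y^*y$, starting from $P_0=1+\|y\|^2$. Given $P_j$, put $x_j=|yP_j^{-1/2}|$, let $c_j$ be a $\lambda$-least majorant of $x_j$, and set
$$P_{j+1}=P_j^{1/2}c_jP_j^{1/2}+2^{-j}.$$
Since $x_j\le1$, we have $x_j^2\le x_j\le c_j$. Therefore $y^*y=P_j^{1/2}x_j^2P_j^{1/2}\le P_{j+1}$.

For $b\in\mathcal A$, we have $\|x_jP_j^{1/2}b\|=\|yb\|$. Lemma B.1 gives
$$
\begin{aligned}
\|b^*P_{j+1}b\|&\le\lambda\|P_j^{1/2}b\|\,\|yb\|+2^{-j}\|b\|^2\\
&\le\tfrac12\|b^*P_jb\|+\tfrac12\lambda^2\|yb\|^2+2^{-j}\|b\|^2 .
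\end{aligned}
$$
Thus $(P_j)$ is bounded, and $\limsup_j\|b^*P_jb\|\le\lambda^2\|yb\|^2$. Let $R^2$ be a weak operator cluster point of $(P_j)$ in $\mathcal A$. Lower semicontinuity of the norm gives $\|Rb\|\le\lambda\|yb\|$.

It remains to see that $R^2$ is a majorant of $y^*y$. We will use the proposition only for $\mathcal B=\ell^\infty(\mathcal U,\mathcal A)$ and for finite-dimensional $\mathcal A$, and **we restrict its statement to these two cases**. In both, the majorants of a given element form a weakly closed set. Hence $y^*y\le R^2$.

*Proof of part 2.* Let $a\in\mathcal A$, with polar decomposition $a=|a^*|w$. Then $|ya|=w^*\big|y|a^*|\big|w$. If $c$ is the least majorant of $\big|y|a^*|\big|$, Lemma B.1 shows that $w^*cw$ is that of $|ya|$. So least majorants exist for all $a\in\mathcal A$. Consequently $ya$ satisfies the hypothesis, and $|Ra|$ satisfies part 1 for it. It therefore suffices to show that $R$ is the least majorant of $|y|$. It is a majorant by (A1).

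Fix $\epsilon>0$. Put $g(r)=\epsilon\lfloor r/\epsilon\rfloor/r$ for $r>0$, and $g(0)=0$. Let $a=g(R)$. Then
$$R'=Ra=\sum_jr_je_j$$
has finitely many spectral projections $e_j$, and $\|y-ya\|=\|R-R'\|\le\epsilon$. Let $c$ be the least majorant of $|ya|$. Since $|ya|^2\le R'^2$, we have $D:=R'-c\ge0$.

Suppose that $e_jDe_j\neq0$. Then $r_j>0$, and some nonzero projection $p\le e_j$ in $\mathcal A$ satisfies $pDp\ge\delta p$ with $\delta>0$. Since $\|yap\|=\|R'p\|=r_j$, there are unit vectors $\xi_n\in p\mathcal L$ with $\|ya\xi_n\|\to r_j$. Positivity of $R'^2-|ya|^2$ implies $(r_j^2-|ya|^2)\xi_n\to0$. Hence $(r_j-|ya|)\xi_n\to0$, and
$$\delta\le\langle\xi_n,D\xi_n\rangle\le\langle\xi_n,(r_j-|ya|)\xi_n\rangle\to0.$$
This is a contradiction. Thus $D=0$ and $c=R'$.

Let $d$ be a majorant of $|y|$. By (A1), $d+(2\epsilon\|R\|)^{1/2}$ is a majorant of $|ya|$, so it dominates $R'\ge R-\epsilon$. Letting $\epsilon\to0$ gives $d\ge R$. ∎

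**Lemma B.3 (Simultaneous attainment).** *In Proposition B.2, let $\lambda=1$, and let $\mathcal A=\mathbb C^{r\times r}$ act on $\mathcal L=\mathbb C^r\otimes\mathcal L_0$. There are unit vectors $\zeta_n\in\mathcal L_0$ such that $\|y(\xi\otimes\zeta_n)\|\to\|R\xi\|$ for every $\xi\in\mathbb C^r$.*

*Proof.* Choose an invertible $a\ge0$ commuting with $R$ such that the nonzero eigenvalues of $c=Ra$ are simple. Let $\xi_0$ be a unit vector with a nonzero component in each corresponding eigenspace. By Proposition B.2, $c$ is the least majorant of $|ya|$. Put $D=c-|ya|$. Then
$$0\le D\le c,\qquad c^2-|ya|^2=cD+Dc-D^2\ge0.$$

Lemma B.1 with $b=\xi_0\xi_0^*$ gives unit vectors $\zeta_n$ with $D(\xi_0\otimes\zeta_n)\to0$. The subspace
$$W=\{\xi:D(\xi\otimes\zeta_n)\to0\}$$
contains $\xi_0$ and $\ker c$. For $\xi\in W$, the quadratic form of $c^2-|ya|^2$ at $\xi\otimes\zeta_n$ tends to zero. By positivity, $(c^2-|ya|^2)(\xi\otimes\zeta_n)\to0$, and so $c\xi\in W$.

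Therefore $W=\mathbb C^r$, and $\|y(a\xi\otimes\zeta_n)\|\to\|Ra\xi\|$ for all $\xi$. Since $a$ is invertible, the lemma follows. ∎

## C Proofs for Section 3

**Lemma C.1.** *Assume that $\mathcal A$ has no abelian summand. Let $V$ be a right $\mathcal A$-module, and let $\mathcal U$ be a nonempty, pointwise bounded family of $\mathcal A$-linear maps $V\to\mathcal A$. If $\gamma(v)=\sup_u|u(v)|$ exists for all $v$, then $\gamma(v)^2=\langle v,v\rangle$ for an $\mathcal A$-valued semi-inner product on $V$.*

*Proof.* Put $F=\gamma^2$. Proposition B.2, applied to $y=(u(v))_u$, gives
$$F(va)=a^*F(v)a.\tag{3}$$
The rest adapts [14, Lemmas 13 and 15]. Let
$$D=F(v+v')+F(v-v')-2F(v)-2F(v').$$
Suppose that $p=w^*w$ is a projection with $pw=0$, and put $z=vp+v'w^*$. Then $zp=vp$ and $zw=v'p$. By (3),
$$pDp=F(z(p+w))+F(z(p-w))-2F(zp)-2F(zw)=0.$$

Every nonzero projection $e$ dominates a nonzero $p$ of this kind. If $e$ is not central, take the polar decomposition of a nonzero element of $e^\perp\mathcal Ae$. If $e$ is central, then $e\mathcal A$ is noncommutative, and we first pass to a noncentral subprojection. Applying this to the spectral projections of $D$ for $[\delta,\infty)$ and $(-\infty,-\delta]$ gives $D=0$.

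Thus $F$ is nonnegative, satisfies the parallelogram law, and has $F(\alpha v)=|\alpha|^2F(v)$. By the Jordan–von Neumann argument, $F(v)=\langle v,v\rangle$ for a Hermitian sesquilinear map. Polarizing (3) in $v$ and then in $a$ gives $\langle va,v'b\rangle=a^*\langle v,v'\rangle b$. ∎

The next lemma shows that such an inner product on measures is determined by its values on Dirac measures.

**Lemma C.2.** *Let $\mathcal A$ be any von Neumann algebra and $\mathcal U$ a test class. Suppose that an $\mathcal A$-valued semi-inner product on $\mathcal D$ satisfies*
$$N(\mu)^2\le\|\langle\mu,\mu\rangle\|\le C^2N(\mu)^2 .$$
*Then $k(x,y)=\langle\delta_x,\delta_y\rangle$ is a measurable kernel, and $\langle\mu,\nu\rangle=\Phi(\mu)^*\Phi(\nu)$. For each $u\in\mathcal U$, there is a contraction $\hat u:\mathcal H_k\to H$ with $u[\mu]=\hat u\Phi(\mu)$.*

*Proof.* By (A2), the form $(\mu\otimes\xi,\nu\otimes\eta)\mapsto\langle\xi,\langle\mu,\nu\rangle\eta\rangle$ on $\mathcal D\otimes H$ is positive. Let $\mathcal K$ be the resulting Hilbert space, and put $\Psi(\mu)\xi=\mu\otimes\xi$. The commutant $\mathcal A'$ acts on $\mathcal K$ through the second factor.

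Lemma B.1 gives $|u[\mu]|^2\le\langle\mu,\mu\rangle$. By (A2), the formula $\hat u\Psi(\mu)=u[\mu]$ therefore defines a contraction $\hat u:\mathcal K\to H$. It intertwines the actions of $\mathcal A'$.

Let $\Pi$ be the projection onto the closed span of the vectors $\hat u^*\eta$. It commutes with $\mathcal A'$, so $\Psi(\mu)^*\Pi\Psi(\nu)\in\mathcal A$. Moreover,
$$\|\Psi(\mu)b\|\le CN(\mu b)\le C\|\Pi\Psi(\mu)b\|\qquad(b\in\mathcal A).$$
Lemma B.1 gives $\Psi(\mu)^*(C^2\Pi-1)\Psi(\mu)\ge0$ for every $\mu$. By (A2), $C^2\Pi\ge1$, so $\Pi=1$.

For $\zeta\in\mathcal K$, put $f_\zeta(x)=\Psi(\delta_x)^*\zeta$. If $\zeta=\hat u^*\eta$, then $f_\zeta=u(\cdot)^*\eta$ is totally measurable, and
$$\Psi(\mu)^*\zeta=\int d\mu^*(x)f_\zeta(x).$$
Both properties extend to all $\zeta$, because $\Pi=1$ and $\sup_x\|\Psi(\delta_x)\|<\infty$. In particular, $f_\zeta=0$ implies $\zeta=0$. Hence $\zeta\mapsto f_\zeta$ identifies $\mathcal K$ with $\mathcal H_k$ and $\Psi$ with $\Phi$. ∎

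### Proof of Theorem 3.1

Since $\|\gamma(\mu)\|=N(\mu)$, Lemmas C.1 and C.2 give the kernel. Uniqueness follows by polarization.

Each $\hat u$ is a contraction, so $k(x,y)-u(x)^*u(y)$ is positive definite. Suppose that $k'$ has the same property, and let $\Phi'$ be its KME. For finitely supported $\mu$ and all $b\in\mathcal A$,
$$\|\Phi(\mu)b\|=N(\mu b)\le\|\Phi'(\mu)b\|.$$
By Lemma B.1, $k'-k$ is positive definite. ∎

### Proof of Theorem 3.3

Here $\mathcal M_k=B(\mathbb C^m,\mathcal H_k)$, which we pair with itself by $\operatorname{Re}\operatorname{tr}(v^*v')$. The support function of its unit ball is $v\mapsto\operatorname{tr}|v|$. If each $u(\cdot)^*$ is an element $\hat u^*$ of $\mathcal M_k$, the support function of $\{\hat u^*w\}$ is $v\mapsto\sup_u\operatorname{tr}|\hat uv|$. Since $\Phi(\mathcal D)$ is dense in $\mathcal M_k$, the condition in the theorem means that all $\hat u$ are contractions and
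$$\sup_u\operatorname{tr}|u[\mu]|=\operatorname{tr}|\Phi(\mu)|\qquad(\mu\in\mathcal D).\tag{4}$$

If this holds, then $|\Phi(\mu)|$ is an upper bound of the $|u[\mu]|$ that lies in their closure. Hence it is their supremum.

Conversely, assume that all suprema exist, and take $k$ from Theorem 3.1. Apply Lemma B.3 with $\mathcal L_0=\ell^2(\mathcal U)$. It shows that $|\Phi(\mu)|^2$ is a limit of convex combinations of the $|u[\mu]|^2$. Each of these is at most $|\Phi(\mu)|^2$. Taking traces shows that $|\Phi(\mu)|^2$ is a limit of the $|u[\mu]|^2$ themselves, which gives (4). ∎

### Proof of Corollary 3.4

Sufficiency follows from Lemma C.1. In a Hilbert module, an $\mathcal A$-linear contraction satisfies $\|f(v)b\|\le\||v|b\|$. Thus $|f(v)|\le|v|$ by Lemma B.1 and (A1). The functionals $\langle v(|v|+\epsilon)^{-1},\cdot\rangle$ approach this bound. ∎

## D Proofs for Section 4

Let $T$ be the real vector space of finitely supported real measures of mass zero. We call $h=\sum_it_i\otimes a_i$ *Hermitian* if $t_i\in T$ and $a_i=a_i^*$. Every Hermitian $h$ is a positive multiple of a difference of two elements of $\mathcal P$: add a small multiple of $h$ to the uniform POVM on its support. Thus the hypotheses of Section 4 apply to all Hermitian $h$.

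### D.1 Localization

Let $\mathcal B=\ell^\infty(\mathcal U,\mathcal A)$ act on $\mathcal L$ in its universal representation, so that every state of $\mathcal B$ is a vector state. Fix an irreducible representation $\pi$ of $\mathcal A$ on $H_\pi$, not necessarily normal.

Write the $\pi$-isotypic subspace of $\mathcal L$ as $H_\pi\otimes\mathcal L_\pi$. The algebra $B(H_\pi)\otimes1$, extended by zero, lies in the weak closure of $\mathcal A$ on $\mathcal L$. For a unit vector $\xi\in H_\pi$, the vectors that induce the state $\langle\xi,\pi(\cdot)\xi\rangle$ on $\mathcal A$ are those of the form $\xi\otimes\zeta$ with $\|\zeta\|=1$.

**Lemma D.1.** *Let $y\in\mathcal B_+$ have least majorant $c$. For each $\xi\in H_\pi$, there is a unit vector $\zeta\in\mathcal L_\pi$ such that $y(\xi\otimes\zeta)=\pi(c)\xi\otimes\zeta$. In particular,*
$$\langle\xi,\pi(c)\xi\rangle=\max_{\|\zeta\|=1}\langle\xi\otimes\zeta,y(\xi\otimes\zeta)\rangle.$$

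*Proof.* Let $\|\xi\|=1$. The function
$$\psi(x)=\inf\{\langle\xi,\pi(d)\xi\rangle:d\in\mathcal A,\ d\ge x\}$$
is sublinear on the self-adjoint part of $\mathcal B$. The Hahn–Banach theorem gives a linear functional $\omega\le\psi$ with $\omega(y)=\psi(y)$. It is positive, because $\psi\le0$ on negative elements. It equals $\langle\xi,\pi(\cdot)\xi\rangle$ on $\mathcal A$, where $\psi$ is linear. Hence it is induced by some $\xi\otimes\zeta$. Since $c-y\ge0$ and $\omega(c-y)=0$, the operator $c-y$ annihilates this vector. ∎

Put $E=T\otimes_{\mathbb R}H_\pi$. For $z=\sum_it_i\otimes\xi_i\in E$, define an operator $\mathbf u[z]:\mathcal L_\pi\to\mathcal L$ and a seminorm $n$ by
$$\mathbf u[z]\zeta=\sum_i\mathbf u[t_i](\xi_i\otimes\zeta),\qquad n(z)=\|\mathbf u[z]\|.$$
For $h=\sum_it_i\otimes a_i$, write $h\xi=\sum_it_i\otimes\pi(a_i)\xi$. Then $\mathbf u[h](\xi\otimes\zeta)=\mathbf u[h\xi]\zeta$.

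We will construct a positive Hermitian form $K^\pi$ on each $E$, written as
$$K^\pi(t\otimes\xi,s\otimes\eta)=\langle\xi,K^\pi_{ts}\eta\rangle,\qquad K^\pi_{ts}\in B(H_\pi).$$
Let $F_\pi(h)$ be the operator with quadratic form $\xi\mapsto K^\pi(h\xi,h\xi)$. For a projection $p$ and a self-adjoint $b$, put $h_\epsilon=t\otimes p+\epsilon s\otimes b$. Expanding gives
$$F_\pi(h_\epsilon)\pi(p^\perp)=\epsilon\,\pi(p)K^\pi_{ts}\pi(bp^\perp)+\epsilon^2\pi(b)K^\pi_{ss}\pi(bp^\perp).\tag{5}$$
We say that a family $(x_\pi)_\pi$ *comes from $\mathcal A$* if there is one $x\in\mathcal A$ with $x_\pi=\pi(x)$ for all $\pi$.

**Lemma D.2.** *Assume that $\mathcal A$ has no abelian summand and that all families $(\pi(p)K^\pi_{ts}\pi(bp^\perp))_\pi$ come from $\mathcal A$. Then there is a positive definite kernel $k$ with $\pi(|\Phi(h)|^2)=F_\pi(h)$ for all $\pi$ and all Hermitian $h$.*

*Proof.* By linearity, the assumption holds for all $b\in\mathcal A$. Take $p=p_i$ and $b=w_{ij}^*$ from (A3), and multiply on the right by $w_{ij}$. This shows that $(\pi(p_i)K^\pi_{ts}\pi(p_j))_\pi$ comes from $\mathcal A$. Summing over $i,j$ gives $K_{ts}\in\mathcal A$ with $\pi(K_{ts})=K^\pi_{ts}$.

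Fix $x_0\in\mathcal X$, and put $k(x,y)=K_{\delta_x-\delta_{x_0},\,\delta_y-\delta_{x_0}}$. Positive definiteness and the stated identity hold in every irreducible representation. ∎

### D.2 Proof of Theorem 4.1

**Step 1: $n$ is Hilbertian.** Fix $\pi$. By (A3), $H_\pi$ is infinite dimensional. Let $v=\sum_it_i\otimes v_i:\mathbb C^r\to E$ be any linear map, where $v_i:\mathbb C^r\to H_\pi$. Below we suppress tensor products with the identity of $\mathcal L_\pi$. Put
$$Y=\sum_i\mathbf u[t_i]v_i:\mathbb C^r\otimes\mathcal L_\pi\to\mathcal L .$$
We claim that $|Y|$ has a least majorant in $\mathbb C^{r\times r}$.

Choose isometries $I_l:\mathbb C^r\to H_\pi$, $l\ge1$, whose ranges are orthogonal to each other and to the ranges of the $v_i$. Set
$$a_{il}=v_iI_l^*+I_lv_i^*,\qquad Y_l=\sum_i\mathbf u[t_i]a_{il}.$$
Then $Y_lI_l=Y$. Since $I_l^*\to0$ strongly,
$$|Y_l|^2I_l-I_l|Y|^2=\sum_iv_iI_l^*\mathbf u[t_i]^*Y\to0\quad\text{strongly}.$$
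The $Y_l$ are uniformly bounded. Approximating the square root by polynomials gives
$$I_l^*|Y_l|I_l\to|Y|\quad\text{strongly}.\tag{6}$$

Fix $l$. By the Kaplansky density theorem, there are bounded nets of self-adjoint $a_i^\alpha\in\mathcal A$ converging strongly on $\mathcal L$ to $a_{il}$. Put $h^\alpha=\sum_it_i\otimes a_i^\alpha$. Then $|\mathbf u[h^\alpha]|\to|Y_l|$ strongly. Also $\pi(a_i^\alpha)I_l\to v_i$ in norm, because $\mathbb C^r$ is finite dimensional. Hence $\mathbf u[h^\alpha]I_l\to Y$ in norm.

Let $c_l$ be a cluster point of the matrices $I_l^*\pi(\gamma(h^\alpha))I_l$. Then $c_l\ge I_l^*|Y_l|I_l$. On the other hand, Lemma D.1 and (A1) give
$$\langle I_l\xi,\pi(\gamma(h^\alpha))I_l\xi\rangle\le\sup_{\|\zeta\|=1}\langle\xi\otimes\zeta,|\mathbf u[h^\alpha]I_l|(\xi\otimes\zeta)\rangle .$$
Passing to the limit shows that $c_l\le d$ for every majorant $d$ of $|Y|$. By (6), any cluster point of $(c_l)$ is a majorant of $|Y|$, and hence the least one. This proves the claim.

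The claim also applies to $va$ for every $a\in\mathbb C^{r\times r}$. Proposition B.2, with $y=|Y|$, therefore gives $n(v\xi)=\|R\xi\|$. Since $v$ was arbitrary, $n(z)^2=K^\pi(z,z)$ for a positive Hermitian form $K^\pi$. We have $\|K^\pi_{ts}\|\le N(t)N(s)$.

Applying Lemma B.3 to every finite-dimensional subspace of $E$ also gives a net of unit vectors $\zeta_\beta$ with
$$\|\mathbf u[z]\zeta_\beta\|\to n(z)\qquad(z\in E).\tag{7}$$

**Step 2: the forms come from a kernel.** For Hermitian $h$, put $D_\pi(h)=F_\pi(h)-\pi(\gamma(h))^2$. Lemma D.1 gives $\|\pi(\gamma(h))\xi\|\le n(h\xi)$, so $D_\pi(h)\ge0$.

The measures $t\otimes a$ with $a\ge0$ are Hermitian, so Proposition B.2 applies to $\mathbf u[t]$. It gives $|\mathbf u[t\otimes p]|^2\le\gamma(t\otimes p)^2$. Hence $D_\pi(t\otimes p)=0$.

By continuity, $\|D_\pi(h_\epsilon)\|\to0$ as $\epsilon\to0$. Moreover,
$$\|\pi(p^\perp)D_\pi(h_\epsilon)\pi(p^\perp)\|\le\|\pi(p^\perp)F_\pi(h_\epsilon)\pi(p^\perp)\|=O(\epsilon^2).$$
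Both estimates are uniform in $\pi$. For $D\ge0$ and a projection $q$, we have $\|Dq\|^2\le\|D\|\|qDq\|$. Thus $\|D_\pi(h_\epsilon)\pi(p^\perp)\|=o(\epsilon)$ uniformly in $\pi$.

By (5), $\gamma(h_\epsilon)^2p^\perp/\epsilon$ is norm Cauchy in $\mathcal A$, and its limit has image $\pi(p)K^\pi_{ts}\pi(bp^\perp)$ under each $\pi$. Lemma D.2 gives a kernel $k$. It is bounded, because $\|k(x,x)\|\le N(\delta_x-\delta_{x_0})^2$.

**Step 3: identification of the supremum.** Let $h$ be Hermitian, and put $R=|\Phi(h)|$. For $u\in\mathcal U$ and a unit vector $\xi\in H_\pi$, the state $y\mapsto\langle\xi,\pi(y(u))\xi\rangle$ of $\mathcal B$ is induced by some $\xi\otimes\zeta$. Hence
$$\|\pi(u[h])\xi\|\le n(h\xi)=\|\pi(R)\xi\|.$$
Therefore $|\mathbf u[h]|^2\le R^2$, and $\gamma(h)\le R$.

By (7) and positivity, $(R^2-|\mathbf u[h]|^2)(\xi\otimes\zeta_\beta)\to0$ for every $\xi\in H_\pi$. Polynomial approximation gives $(R-|\mathbf u[h]|)(\xi\otimes\zeta_\beta)\to0$. It follows that $\pi(\gamma(h))\ge\pi(R)$ for every $\pi$. Thus $\gamma(h)=R$. ∎

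### D.3 Proof of Theorem 4.2

Finite-dimensional representations require the following lemma.

**Lemma D.3.** *Let $m\ge2$, and let $n$ be a complex seminorm on $E=T\otimes_{\mathbb R}\mathbb C^m$. Suppose that for each Hermitian $h$ over $\mathbb C^{m\times m}$ there is a matrix $F(h)$ with $n(h\xi)^2=\langle\xi,F(h)\xi\rangle$. Then there is a positive Hermitian form $K$ on $E$ such that $n(h\xi)^2=K(h\xi,h\xi)$ for all Hermitian $h$ and all $\xi$.*

*Proof.* **Step 1: $F$ is quadratic.** Put $r=m^2$. Take $\delta_j=t_j\otimes\eta_j\eta_j^*$ for $j=1,\dots,r$, and write $\nabla_\delta F(h)=F(h+\delta)-F(h)$. If $\xi_j\perp\eta_j$, then $\delta_j\xi_j=0$. Since the difference operators commute,
$$\langle\xi_j,\nabla_{\delta_1}\cdots\nabla_{\delta_r}F(h)\,\xi_j\rangle=0\qquad(j=1,\dots,r).$$
If the $\xi_j\xi_j^*$ span the Hermitian matrices, the $r$-fold difference is therefore zero.

Such spanning tuples form the complement of the zero set of a nonzero real polynomial, so they are dense. Given arbitrary $\eta_j$, choose unit vectors $\xi_j\perp\eta_j$, perturb them to a spanning tuple $(\xi_j')$, and project each $\eta_j$ onto $\xi_j'^\perp$. By continuity, the $r$-fold difference vanishes for all $\eta_j$.

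For each finite-dimensional $T_0\subseteq T$, the Hermitian elements over $T_0$ have a basis of elements $t\otimes\eta\eta^*$. In these coordinates, the continuous function $F$ is a polynomial of degree less than $r$ in each variable separately. Hence it is a polynomial. It is homogeneous of degree two, so it is quadratic.

**Step 2: the form $K$.** The symmetric bilinear map $B(h,h')=\frac12(F(h+h')-F(h-h'))$ satisfies
$$\langle\xi,B(h,h')\xi\rangle=0\quad\text{whenever }h\xi=0\text{ or }h'\xi=0.\tag{8}$$

We use the following known description (cf. [1]). A linear map $L$ on Hermitian matrices such that $a\xi=0$ implies $\langle\xi,L(a)\xi\rangle=0$ has the form $L(a)=aZ+Z^*a$.

To verify it, subtract $\frac12(aL(1)+L(1)a)$, so that $L(1)=0$. For a projection $p$, we then have $p^\perp L(p)p^\perp=0$ and $pL(p)p=-pL(p^\perp)p=0$. Thus $L(p)=pL(p)+L(p)p$. Apply this to two orthogonal projections and to their sum. The spectral theorem then gives $L(a^2)=aL(a)+L(a)a$, and (A4) applies to the complexification of $L$. The matrix $Z$ is unique modulo $i\mathbb R1$.

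Fix $t,s\in T$. Normalizing $\operatorname{Im}\operatorname{tr}Z=0$, we obtain a real-linear map $b\mapsto Z(b)$ with
$$B(t\otimes a,s\otimes b)=aZ(b)+Z(b)^*a.$$
If $b\xi=0$, then (8) gives $\operatorname{Re}\langle a\xi,Z(b)\xi\rangle=0$ for all Hermitian $a$. This means that $Z(b)\xi\in i\mathbb R\xi$.

Define $S$ by $iS(b)=Z(b)-Z(1)b$. If $b\xi=\alpha\xi$, then $iS(b)\xi=Z(b-\alpha)\xi\in i\mathbb R\xi$. So $S(b)$ is Hermitian, and every eigenvector of $b$ is an eigenvector of $S(b)$.

Consequently, every rank-one projection is an eigenvector of the map that $S$ induces on Hermitian matrices modulo $\mathbb R1$. The eigenvalue is a continuous function with finitely many values on a connected set, so it is a constant $\theta$. Rank-one projections span the Hermitian matrices, and hence $S(b)\in\theta b+\mathbb R1$. With $K_{ts}=Z(1)+i\theta$, we obtain
$$B(t\otimes a,s\otimes b)=aK_{ts}b+bK_{ts}^*a.\tag{9}$$

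This identity determines $K_{ts}$. Indeed, extend its right side complex-bilinearly, take $a=p_i$ and $b=w_{ij}^*$ from (A3), and multiply on the right by $w_{ij}$. The result is $p_iK_{ts}p_j$. It follows that $K_{ts}$ is bilinear in $(t,s)$ and that $K_{st}=K_{ts}^*$.

Thus $K(t\otimes\xi,s\otimes\eta)=\langle\xi,K_{ts}\eta\rangle$ defines a Hermitian form. Since $B(h,h)=2F(h)$, equation (9) gives $K(h\xi,h\xi)=n(h\xi)^2$.

**Step 3: positivity.** For a unit vector $\xi$, the vectors $h\xi$ form the real subspace
$$E_\xi=T\otimes\{\eta:\langle\xi,\eta\rangle\in\mathbb R\}.$$
Fix orthonormal vectors $e,e'$. Any $z\in E$ can be written as $z=z'+z''$, where
$$z'\in T\otimes\mathbb Ce\subseteq E_{e'},\qquad z''\in T\otimes e^\perp\subseteq E_e\cap E_{ie}.$$
Choose a real-linear functional $\ell$ with $|\ell|\le n$ and $\ell(z'')=n(z'')$. On each of $E_e$ and $E_{ie}$, the quadratic form $K(x,x)-\ell(x)^2$ is nonnegative and vanishes at $z''$. Hence $\operatorname{Re}K(z'',x)=n(z'')\ell(x)$ on both subspaces, and therefore on their sum, which is $E$. It follows that
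$$K(z,z)=n(z')^2+2n(z'')\ell(z')+n(z'')^2\ge(n(z')-n(z''))^2\ge0.\qquad∎$$

*Proof of Theorem 4.2.* For part 1, let $F(h)$ be the least majorant of $|\mathbf u[h]|^2$. By Lemma D.1,
$$\langle\xi,\pi(F(h))\xi\rangle=n(h\xi)^2.$$

If $H_\pi$ is finite dimensional, then $\pi(\mathcal A)=B(H_\pi)$ and $\dim H_\pi\ge2$. Lemma D.3 gives $K^\pi$.

If $H_\pi$ is infinite dimensional, let $z,z'\in E$, and choose orthonormal vectors $\xi,\eta$ orthogonal to all their components. The Kadison transitivity theorem gives a Hermitian $h$ with $h\xi=z$ and $h\eta=z'$. Thus $n$ satisfies the parallelogram law, and we let $K^\pi$ be its form.

In both cases $F_\pi(h)=\pi(F(h))$. By (5), the element $\frac12(F(h_1)-F(h_{-1}))p^\perp$ has image $\pi(p)K^\pi_{ts}\pi(bp^\perp)$ under each $\pi$. Lemma D.2 gives the kernel. It is bounded, because $k(x,x)=F(\delta_x-\delta_{x_0})$.

For part 2, apply Proposition B.2 to $y=\mathbf u[h]$. By Lemma B.1, the resulting $R^2$ is the least majorant of $|\mathbf u[h]|^2$, so part 1 applies. Finally, $\gamma(h\rho)=|R\rho|=|\Phi(h\rho)|$. ∎

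### D.4 Proof of Proposition 4.3

Fix a subspace $T_0\subseteq T$ of dimension at most two. Regard each $u$ as the linear map $t\otimes\xi\mapsto u[t]\xi$ on $T_0\otimes\mathbb C^m$, and replace $\mathcal U$ by the compact closure of these maps. Put $n(z)=\max_u\|uz\|$. Proposition B.2 gives $\|\gamma(t1)\xi\|=n(t\otimes\xi)$.

By Lemma B.1, for each Hermitian $h$ over $T_0$ and each vector $\zeta$,
$$|u[h]|\zeta=\gamma(h)\zeta\quad\text{for some }u.\tag{10}$$

**Claim.** *For $t,s\in T_0$ and unit vectors $\xi,\eta$, a single $u$ attains both $n(t\otimes\xi)$ and $n(s\otimes\eta)$.*

By compactness, we may assume that $\xi,\eta$ are linearly independent. We may also assume that both maxima are positive. Write
$$y_1=u(t\otimes\xi),\qquad y_2=u(s\otimes\eta),\qquad n_1=n(t\otimes\xi),$$
and put $D(u)=\|y_1\wedge y_2\|$ and $D_*=\max_uD(u)$.

Let $e_1=\xi,e_2$ be an orthonormal basis of $G=\operatorname{span}(\xi,\eta)$, and let $\theta=|\langle\eta,e_2\rangle|>0$. For $h=t\otimes\xi\xi^*+\epsilon s\otimes\eta\eta^*$ with $\epsilon>0$, the matrices
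$$\sigma=|u[h]|=|y_1\xi^*+\epsilon y_2\eta^*|\qquad\text{and}\qquad c=\gamma(h)$$
are supported on $G$. Uniformly in $u$, we have $\|\sigma e_2\|=O(\epsilon)$, $\sigma_{11}=\|y_1\|+O(\epsilon)$, and $\det_G\sigma=\epsilon\theta D(u)$. Hence
$$\theta D(u)=\|y_1\|\,\sigma_{22}/\epsilon+O(\epsilon).\tag{11}$$

By (10), $c_{11}=n_1+O(\epsilon)$, and $\beta_\epsilon:=c_{22}/\epsilon=\max_u\sigma_{22}/\epsilon$ is bounded. For one choice of sign, $\zeta=e_1\pm\epsilon^{-1/2}e_2$ satisfies $\langle\zeta,c\zeta\rangle\ge c_{11}+\beta_\epsilon$. For the $u$ that (10) provides at $\zeta$,
$$\sigma_{11}+\sigma_{22}/\epsilon\ge c_{11}+\beta_\epsilon-O(\sqrt\epsilon).$$
Thus this $u$ maximizes both terms up to $O(\sqrt\epsilon)$. Together with (11), this gives $\theta D_*=n_1\beta_\epsilon+O(\sqrt\epsilon)$. Using (11) again, we obtain
$$\beta_\epsilon\to\theta D_*/n_1,\qquad n_1D(u)\le\|y_1\|D_*\quad\text{for every }u.$$

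If $D_*>0$, every maximizer of $D$ therefore maximizes $\|y_1\|$. By symmetry it also maximizes $\|y_2\|$, which proves the claim in this case.

If $D_*=0$, every $\sigma$ has rank at most one, and $\beta_\epsilon\to0$. No $u$ has $y_1=0\ne y_2$, since it would give $\beta_\epsilon\ge\theta^2\|y_2\|$. Now take $\epsilon=1$. If $c$ were invertible on $G$, then (10) at $\zeta=c^{-1}\eta$ would give a $\sigma$ with range $\mathbb C\eta$. This would mean $y_1=0\neq y_2$. Hence $c$ has rank at most one, and every $\sigma$ is a multiple of $c$. The largest multiple maximizes both $\|y_1\|$ and $\|y_2\|$. The claim is proved.

Take $\eta=\xi$, and put $g(t)=n(t\otimes\xi)^2$ on $T_0$. This function is convex, so it is differentiable on a dense set. By the claim, for any two differentiability points $t,s$, some real quadratic form $q\le g$ agrees with $g$ at both. Hence
$$dg_t(s)=2q(t,s)=dg_s(t).$$
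Letting $s$ run through a basis of differentiability points shows that $t\mapsto dg_t$ is the restriction of a linear map. Thus $g(t)=\frac12dg_t(t)$ is quadratic on a dense set, and by continuity on $T_0$. Since $T_0$ was arbitrary, the parallelogram law holds on $T$. ∎

## E Proofs for Section 5

### Proof of Theorem 5.1

**Lower bound.** Let $\mathcal U$ extend $\mathcal F$ and have $\lambda$-suprema. For a real measure $t$ of mass zero, we have $\gamma(t1)=\|t\|_{\mathcal F}1$. This gives $N(tb)\le\|t\|_{\mathcal F}\|b\|$, while Lemma B.1 gives $\|t\|_{\mathcal F}\|b\|^2\le\|b\|N(tb)$. Thus
$$N(tb)=\|t\|_{\mathcal F}\|b\|\qquad(b\in\mathcal A).$$

Let $e_{ij}$ be $m\times m$ matrix units in $\mathcal A$, and let $t_1,\dots,t_m$ be real measures of mass zero. Apply Proposition B.2 to $\mathbf u[\mu]$, where $\mu=\sum_jt_je_{1j}$. For $\alpha\in\mathbb R^m$, put $b_\alpha=\sum_j\alpha_je_{j1}$ and $t_\alpha=\sum_j\alpha_jt_j$. Then $\mu b_\alpha=t_\alpha e_{11}$, so
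$$\|t_\alpha\|_{\mathcal F}\|e_{11}b\|\le\|Rb_\alpha b\|\le\lambda\|t_\alpha\|_{\mathcal F}\|e_{11}b\|\qquad(b\in\mathcal A).$$
By Lemma B.1,
$$\|t_\alpha\|_{\mathcal F}^2e_{11}\le b_\alpha^*R^2b_\alpha\le\lambda^2\|t_\alpha\|_{\mathcal F}^2e_{11}.$$
A state with value one at $e_{11}$ turns the middle term into a quadratic form in $\alpha$. Hence $\kappa_m(\mathcal F)\le\lambda$.

**Upper bound.** Suppose that $\kappa=\kappa(\mathcal F)<\infty$. A pointwise ultralimit over finite-dimensional subspaces gives a Hilbertian seminorm $\|\cdot\|_0$ on the real mass-zero measures with
$$\|t\|_{\mathcal F}\le\|t\|_0\le\kappa\|t\|_{\mathcal F}.$$
Fix $x_0$, and replace each $f\in\mathcal F$ by $f-f(x_0)$. Extend the seminorm to all real measures by $\|t\|_0=\|t-t(\mathcal X)\delta_{x_0}\|_0$, and to complex measures by $\|t+is\|_0^2=\|t\|_0^2+\|s\|_0^2$.

Lemma C.2 applies with the algebra $\mathbb C$ and the constant $\sqrt2\kappa$. It gives a scalar measurable kernel $\tilde k$ whose MMD is $\|\cdot\|_0$ and whose unit ball contains $\mathcal F$. Conversely, every MMD is Hilbertian. This proves the description of $\kappa(\mathcal F)$ in Subsection 5.1.

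Put $k=\tilde k1$ and $\mathcal U=\{f1:f\in\mathcal F\}\cup\kappa^{-1}\mathcal U_k$. This class extends $\mathcal F$, because $\kappa^{-1}\|t\|_0\le\|t\|_{\mathcal F}$. The element $|\Phi(\mu)|$ is an upper bound of the $|u[\mu]|$. By (2), every upper bound dominates $\kappa^{-1}|\Phi(\mu)|$. Hence $\mathcal U$ has $\kappa$-suprema.

An infinite-dimensional factor contains matrix algebras of every size, so the two bounds coincide for it.

**The bound $\sqrt m$.** Let $\mathcal U$ consist of the finite sums $u=\sum_j\sqrt{\theta_j}\,f_jc_j$ with
$$f_j\in\mathcal F,\qquad\theta_j\ge0,\qquad\sum_j\theta_j=1,\qquad\sum_jc_jc_j^*\le1.$$
Then
$$|u[\mu]|^2\le\sum_j\theta_j|f_j[\mu]|^2.$$
Equality holds when $(c_j^*)_j$ is the partial isometry in the polar decomposition of the column $(\sqrt{\theta_j}f_j[\mu])_j$. In particular, $\mathcal U$ extends $\mathcal F$.

We now use the determinant argument of John [8]. Let $Q$ be the closed convex hull of $\{|f[\mu]|^2:f\in\mathcal F\}$, and restrict to the span of the ranges of its elements. By convexity, $Q$ contains an element that is invertible there. Let $q_0\in Q$ maximize the determinant.

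Differentiating along the segment from $q_0$ to $q\in Q$ gives $\operatorname{tr}(q_0^{-1}q)\le m$, so $q\le mq_0$. Therefore $\sqrt m\,q_0^{1/2}$ is an upper bound of the $|u[\mu]|$. Since $q_0^{1/2}$ lies in their closure, this bound is a $\sqrt m$-supremum. ∎

### Proof of Corollary 5.2

A noncommutative von Neumann algebra contains a copy of $\mathbb C^{2\times2}$. An extension with exact suprema thus forces $\kappa_2(\mathcal F)=1$. The parallelogram law then holds, so $\kappa(\mathcal F)=1$ and the IPM is a kernel MMD. The converse is the construction in the upper bound with $\kappa=1$. This proves part 1.

For part 2, the three classes are given, respectively, by

- $\|f\|_\infty\le1$;
- $\operatorname{Lip}(f)\le1$ and $f(0)=0$;
- $\|f\|_\infty+\operatorname{Lip}(f)\le1$.

Take points $x_1,\dots,x_{2m}$ in order on a line, with spacing $\epsilon$, and put $t_j=\delta_{x_{2j}}-\delta_{x_{2j-1}}$. For any choice of signs, there is a 1-Lipschitz function bounded by $\epsilon$ that vanishes at each $x_{2j-1}$ and equals $\pm\epsilon$ at each $x_{2j}$. Put $L=\epsilon$ for the Kantorovich and Dudley metrics, and $L=2$ for total variation. In all three cases,
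$$\|t_j\|_{\mathcal F}\le L,\qquad\Big\|\sum_j\pm t_j\Big\|_{\mathcal F}\ge\frac{mL}{1+\epsilon}.$$

Suppose that a Hilbertian seminorm lies between $\|\cdot\|_{\mathcal F}$ and $C\|\cdot\|_{\mathcal F}$ on the span of the $t_j$. Averaging its square over the signs gives
$$\frac{m^2L^2}{(1+\epsilon)^2}\le C^2mL^2.$$
Letting $\epsilon\to0$ shows that $\kappa_m(\mathcal F)\ge\sqrt m$. Theorem 5.1 now proves part 2.

The same measures show that none of the three norms is Hilbertian on finitely supported measures of mass zero. Part 3 follows from Proposition 4.3. ∎
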